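\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}

\title{A Sharp H\"older Criterion for Cores of Markov Processes\\ with Degenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

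\begin{document}
\maketitle

\begin{abstract}
We show that H\"older continuity of a Markov semigroup can replace differentiability in the identification of a core. Consider a conservative Feller process on $\Rd$ with bounded coefficients whose generator is defined on $C_c^\infty$. Jumps are allowed and no ellipticity is assumed. Let $\alpha,\beta\in(0,1]$. Suppose that the noise is uniformly $\alpha$-H\"older in a Wasserstein sense, that the drift is uniformly $(2\alpha-1)$-H\"older, and that the semigroup maps test functions to uniformly $\beta$-H\"older functions. We prove that $C_c^\infty$ is a core if $2\alpha+\beta>2$, and that this can fail in the plane whenever $2\alpha+\beta\le2$. A second theorem allows unbounded coefficients, under a growth condition and a short-time Gr\"onwall bound for H\"older seminorms. It applies, for instance, to Yamada--Watanabe systems with Lipschitz drift and noise exponent above $1/2$.
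\end{abstract}

\section{Introduction}

The continuous-time processes used in Markov chain Monte Carlo, like most Markov models on $\Rd$, are specified by an operator $\cL$ acting on the test functions $C_c^\infty$. If $C_c^\infty$ is a core, then computations with test functions carry over to the process: infinitesimally invariant measures are invariant, the martingale problem is well posed, and the forward equation has only one solution, even among signed measures.

For piecewise-deterministic Markov processes (PDMPs), Holderrieth \cite{H} approaches this question through a Gr\"onwall--Jacobi inequality, which bounds the gradient of $P_t\phi$. One derivative is enough there because the generator has order one. Durmus, Guillin and Monmarch\'e \cite{DGM} use approximations by smooth PDMPs instead. Once the process has a diffusion part, the first route needs two derivatives of $P_t\phi$. Without ellipticity these require smooth coefficients, and the classical core theorem assumes a diffusion matrix with bounded second derivatives \cite[Theorem 8.2.5]{EK}. We refer to \cite{BSW} for the problem in the setting of L\'evy-type operators. Couplings work for much rougher coefficients, but they only show that $P_t\phi$ is Lipschitz or H\"older. This is what one obtains for the equations of Yamada and Watanabe \cite{YW}. It is also what Kolokoltsov \cite{Kol} obtains for operators whose characteristics are Lipschitz in a Wasserstein distance.

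In this work we determine which H\"older exponent of the semigroup is enough. Let $\alpha,\beta\in(0,1]$, and suppose that the noise is $\alpha$-H\"older and the drift is $(2\alpha-1)$-H\"older in the sense of Assumption \ref{ass:noise}. The condition is
\begin{equation}\label{eq:threshold}
2\alpha+\beta>2 .
\end{equation}
For a conservative Feller process with bounded coefficients and uniform H\"older bounds, \eqref{eq:threshold} implies that \emph{every} $\beta$-H\"older function in the domain of the generator is a limit of test functions in the graph norm. Hence $C_c^\infty$ is a core as soon as the semigroup, or one resolvent, maps test functions to $\beta$-H\"older functions (Theorem \ref{thm:main}). In particular, a Lipschitz bound on $P_t\phi$ suffices for every $\alpha>1/2$. If \eqref{eq:threshold} fails, even with equality, there is a counterexample in the plane (Proposition \ref{prop:sharp}). Theorem \ref{thm:local} treats unbounded coefficients, under a growth condition and a short-time Gr\"onwall bound.

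The same balance of exponents appears when one doubles variables to compare viscosity solutions, see Ishii and Lions \cite{IL}. That method gives one-sided approximations, which control nonnegative solutions of the forward equation. A core requires control of signed solutions, and this is a different problem already for ordinary differential equations \cite{AB,BG}. We handle signed solutions by a bootstrap over scales. We solve the backward equation for a generator that is smoothed at scale $\eps$. The resulting error need not be small pointwise, but it obeys an energy estimate. Each of its dyadic pieces is then a source term for the same problem at a finer scale. Every round extends the time during which a signed solution respects the energy estimate, from $\eps^2$ up to nearly $\eps^{2-2\alpha}$. The derivative bounds use Bernstein's method, as in Oleinik's estimates \cite[Section 3.2]{SV}. Measuring the regularity of the noise by couplings follows \cite{Kol}.

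Section \ref{sec:def} introduces the processes under study. In Section \ref{sec:GJ} we construct the smoothed generators and prove a Gr\"onwall--Jacobi inequality for them. Section \ref{sec:forward} contains the bootstrap, and Section \ref{sec:cores} derives the two core theorems and the counterexample. Section \ref{sec:examples} gives processes that fulfil the assumptions, and Section \ref{sec:applications} collects consequences.

\section{Markov processes with H\"older continuous noise}\label{sec:def}

Function spaces are taken over $\Rd$ unless a domain is given. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the supremum norm and $\|\cdot\|_\beta$ for the norm of the space $C_b^\beta$ of bounded, uniformly $\beta$-H\"older functions. For $\beta=1$ this means Lipschitz. The open ball of radius $\rho$ around the origin is $B_\rho$, and $B_\infty=\Rd$. Continuity of a curve in $C_b^\infty$ refers to the supremum norms of all derivatives.

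\begin{definition}[Markov solution]
Let $\cL:C_c^\infty\to C_0$ be linear. A \emph{Markov solution} for $\cL$ is a jointly measurable semigroup $(P_t)_{t\ge0}$ of probability kernels such that
\begin{equation}\label{eq:dynkin}
P_t\phi-\phi=\int_0^tP_s\cL\phi\,ds\qquad\text{for all }\phi\in C_c^\infty .
\end{equation}
\end{definition}

By density, $\|P_tf-f\|\to0$ as $t\to0$ for all $f\in C_0$. Hence $(P_t\phi-\phi)/t\to\cL\phi$ uniformly. If moreover $P_tC_0\subset C_0$, then $P_t$ is \emph{Feller}. Its generator extends $\cL$ and is denoted by $(\cL,\dom(\cL))$. A \emph{core} is a subspace of $\dom(\cL)$ that is dense for the graph norm $\|f\|+\|\cL f\|$. Every conservative Feller semigroup whose generator is defined on $C_c^\infty$ is a Markov solution.

Fix a Markov solution, and let $X_h^y$ have law $P_h(y,\cdot)$. Fix also a $1$-Lipschitz map $T\in C_c^\infty(\Rd,\Rd)$ with $|T|\le2$ and $T(z)=z$ for $|z|\le1$. The truncated increment is $Z_h^y=T(X_h^y-y)$. For smooth $f$ we put
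\begin{gather*}
\cA_yf(x)=\lim_{h\to0}h^{-1}\E[f(x+Z_h^y)-f(x)],\qquad \cA f(x)=\cA_xf(x),\qquad b(y)=\lim_{h\to0}h^{-1}\E Z_h^y,\\
M(y)=\limsup_{h\to0}h^{-1}\big(|\E Z_h^y|+\E|Z_h^y|^2+\Prob(|X_h^y-y|>1)\big).
\end{gather*}
We call $b$ the \emph{drift}. The process has \emph{bounded coefficients} if $M$ is bounded.

\begin{lemma}\label{lem:basic}
The limits defining $\cA_y$ and $b$ exist, $M$ is locally bounded, and $|\cL\phi-\cA\phi|\le2M\|\phi\|$ for $\phi\in C_c^\infty$.
\end{lemma}
\begin{proof}
The function $f(x+T(\cdot-y))-f(x)$ belongs to $C_c^\infty$ and vanishes at $y$, so the limits exist. The last claim holds because $x+Z_h^x=X_h^x$ unless $|X_h^x-x|>1$.

Fix $y_0$ and let $|y-y_0|<1/4$. Applying \eqref{eq:dynkin} to a bump function gives $\Prob(|X_h^y-y_0|\ge1/2)\le Ch$, uniformly in $y$. Off this event, $|X_h^y-y|<1$ and $Z_h^y=S(X_h^y)-S(y)$, where $S=T(\cdot-y_0)$. The mean and the second moment of $S(X_h^y)-S(y)$ are uniformly $O(h)$, by \eqref{eq:dynkin} for $S$ and $|S|^2$.
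\end{proof}

For $r>0$, let $c_r(z)=\min(|z|^2,r|z|)$.

\begin{assumption}[H\"older continuity with exponent $\alpha$ on a set $G$]\label{ass:noise}
There is $C$ such that for all $x,y\in G$ with $0<r=|x-y|\le1$,
\[
\limsup_{h\to0}h^{-1}\inf\E\,c_r(Z_h^x-Z_h^y)+r\,|b(x)-b(y)|\le Cr^{2\alpha},
\]
where the infimum is over all couplings of $Z_h^x$ and $Z_h^y$.
\end{assumption}

We say that the assumption holds \emph{uniformly} if $G=\Rd$, and \emph{locally} if it holds on every ball.

\begin{example}\label{ex:sde}
Suppose that the Markov solution consists of weak solutions of
\[
dX_t=g(X_t)\,dt+\sigma(X_t)\,dW_t+\int\gamma(X_{t-},\xi)\,\tilde N(dt,d\xi),
\]
where $\tilde N$ is a compensated Poisson measure with intensity $dt\,\Xi(d\xi)$. Let $g$, $\sigma$ and $\gamma:\Rd\to L^2(\Xi)$ be continuous and of linear growth. By It\^o's isometry, $X_h^x-x$ differs by $o(\sqrt h)$ in $L^2$ from the increment with coefficients frozen at $x$. Using the same noise for $x$ and $y$, we see that the $\limsup$ in Assumption \ref{ass:noise} is at most
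\[
|\sigma(x)-\sigma(y)|^2+\|\gamma(x)-\gamma(y)\|^2_{L^2(\Xi)}.
\]
Moreover $b=g+\int(T(\gamma)-\gamma)\,d\Xi$. By the Cauchy--Schwarz and Chebyshev inequalities, this integral is a Lipschitz function of $\gamma$ on bounded subsets of $L^2(\Xi)$. So for $\alpha\in[1/2,1]$ the assumption holds locally if $\sigma,\gamma$ are locally $\alpha$-H\"older and $g$ is locally $(2\alpha-1)$-H\"older. It holds uniformly if these bounds are uniform and $g,\sigma,\gamma$ are bounded.
\end{example}

\section{Gr\"onwall--Jacobi inequality at a fixed scale}\label{sec:GJ}

In this section and the next, we fix $\alpha,\beta\in(0,1]$ satisfying \eqref{eq:threshold}, so that $\alpha>1/2$. We also fix
\[
\theta_*\in(2-2\alpha,\beta),\qquad R\in(3,\infty],
\]
and suppose that $M$ is bounded and Assumption \ref{ass:noise} holds on $\overline{B_R}$. For $y\notin\overline{B_R}$ we replace $Z_h^y$ by $Z_h^{\bar y}$, where $\bar y$ is the nearest point of $\overline{B_R}$, and we change $\cA_y$ and $\cA$ accordingly. We have $c_\eps\le(\eps/r)c_r$ for $r\le\eps$. Hence, whenever $|x-y|\le\eps\le1$ and $h$ is small enough, there is a coupling $(Z,Z')$ of $Z_h^x$ and $Z_h^y$ with
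\begin{equation}\label{eq:coupling}
\E\,c_\eps(Z-Z')+\eps|\E(Z-Z')|\le Ch\eps^{2\alpha}.
\end{equation}
How small $h$ must be may depend on $x,y,\eps$, but $C$ does not.

Put $\eps_k=2^{-k}$ for $k\ge0$, and let $J_k^mf=(\eps_k^l\nabla^lf)_{0\le l\le m}$. From now on $\eps$ stands for $\eps_k$. Operators act on vectors componentwise. Constants may depend on the order $m$, but not on the level $k$ unless we say so. For a random vector $Z$ and a given $h$, write
\[
A_Zf(x)=h^{-1}\E[f(x+Z)-f(x)],\qquad\Gamma_Z(f)(x)=h^{-1}\E|f(x+Z)-f(x)|^2 .
\]

\begin{lemma}\label{lem:twopoint}
Assume \eqref{eq:coupling}, and let $Z''=Z+U(Z'-Z)$, where $U$ is independent and uniform on $[0,1]$. For $Y,Y'\in\{Z,Z',Z''\}$ and $f\in C_b^\infty$,
\begin{align}
|A_Yf-A_{Y'}f|&\le C\eps^\alpha\,\Gamma_{Z''}(\nabla f)^{1/2}+C\eps^{2\alpha-1}\|\nabla f\|,\label{eq:two1}\\
\Gamma_Y(f)&\le2\Gamma_{Y'}(f)+C\eps^{2\alpha-1}\|J_k^1f\|\,\|\nabla f\|.\label{eq:two2}
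\end{align}
\end{lemma}
\begin{proof}
Let $\Delta=Z'-Z$. For $s\in[0,1]$,
\[
f(x+Z+s\Delta)-f(x+Z)=s\,\Delta\cdot\nabla f(x)+\int_0^s\Delta\cdot\big(\nabla f(x+Z+u\Delta)-\nabla f(x)\big)\,du .
\]
Take $s=1$ or $s=U$, and take expectations. Estimate the integral by Cauchy--Schwarz on $\{|\Delta|\le\eps\}$, and by $2\|\nabla f\||\Delta|$ on the complement. This gives \eqref{eq:two1}. For \eqref{eq:two2}, bound $|f(x+Y)-f(x+Y')|^2$ by $\|\nabla f\|^2|\Delta|^2$ on the first event and by $2\|f\|\|\nabla f\||\Delta|$ on the second.
\end{proof}

We now smooth the generator. The index $i$ runs through the lattice $\frac{\eps}{2d}\mathbb Z^d$. Choose smooth $\psi_i\ge0$, vanishing for $|x-i|\ge\eps/2$, such that
\begin{equation}\label{eq:partition}
\sum_i\psi_i^2=1,\qquad\eps^l|\nabla^l(\psi_i^2)|\le C_l\,\psi_i .
\end{equation}
Normalized translates and dilates of $\exp(-1/(1-|x|^2))\mathbf 1_{|x|<1}$ have these properties. Put $p_{ii'}=\psi_i^2\psi_{i'}^2$. For each ordered pair with $|i-i'|\le\eps$ and each small $h$, couple $Z_h^i$ and $Z_h^{i'}$ as in \eqref{eq:coupling}. Let $Z_h^{ii'}$ be the corresponding variable $Z''$.

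For small $h$, the functionals $f\mapsto A_{Z_h^{ii'}}f(0)$ are bounded on the separable space $C^2(\overline{B_2})$, by a constant independent of $i,i',k$. A diagonal argument gives $h_n\to0$ along which they converge for all pairs. The limits define translation invariant operators $\cA_{ii'}$. We set
\[
\cA^k=\sum_{i,i'}p_{ii'}\cA_{ii'},\qquad
\Gamma^k(f)=\cA^k|f|^2-2f\cdot\cA^kf,\qquad\Gamma(f)=\cA|f|^2-2f\cdot\cA f .
\]
Then $\Gamma^k=\sum p_{ii'}\Gamma_{ii'}$, where $\Gamma_{ii'}$ is the limit of $\Gamma_{Z_h^{ii'}}$. The moment bounds give
\begin{equation}\label{eq:crude}
\|\cA f\|+\|\cA^kf\|\le C(\|\nabla f\|+\|\nabla^2f\|),\qquad0\le\Gamma(f)\le C\|\nabla f\|^2 .
\end{equation}
We mix the interpolated increments, rather than the increments themselves, so that no derivative is lost in \eqref{eq:comm} below.

We also need bounded approximations of $\cA^k$. Let $i_n$ be the point of $[-n,n]^d$ nearest to $i$. It is again a lattice point. Define $\cA^{k,n}=\sum p_{ii'}A_{Z_{h}^{i_ni'_n}}$ with $h=h_n$. Only finitely many couplings occur in this sum. After passing to a subsequence of $(h_n)$, they all satisfy \eqref{eq:coupling} and the moment bounds.

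\begin{lemma}\label{lem:comm}
For $f\in C_b^\infty$,
\begin{align}
|J_k^{m+1}\cA^kf-\cA^kJ_k^{m+1}f|&\le C\eps^\alpha\,\Gamma^k(J_k^m\nabla f)^{1/2}+C\eps^{2\alpha-1}\|J_k^m\nabla f\|,\label{eq:comm}\\
|\cA^kf-\cA f|&\le C\eps^\alpha\,\Gamma(\nabla f)^{1/2}+C\eps^{2\alpha-1}\|J_k^1\nabla f\|,\label{eq:cons}\\
\Gamma^k(f)&\le C\,\Gamma(f)+C\eps^{2\alpha-1}\|J_k^1f\|\,\|\nabla f\|.\label{eq:gamma}
\end{align}
The last bound also holds with $\Gamma$ and $\Gamma^k$ exchanged. The first also holds for $\cA^{k,n}$ and its carr\'e du champ, uniformly in $n$.
\end{lemma}
\begin{proof}
Let $l\ge1$. Since $\sum_{i'}\psi_{i'}^2=1$ and $\sum_i\nabla^l(\psi_i^2)=0$,
\[
\sum_{i,i'}\nabla^lp_{ii'}\,\cA_{ii'}=\sum_{i,i'}\nabla^lp_{ii'}\,(\cA_{ii'}-\cA_i)+\sum_{i,i'}\nabla^l(\psi_i^2)\,\psi_{i'}^2\,(\cA_i-\cA_{i'}).
\]
By \eqref{eq:partition}, the coefficients on the right are at most $C\eps^{-l}p_{ii'}^{1/2}$. At each point only boundedly many are nonzero. So \eqref{eq:two1} gives
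\[
\eps^l\Big|\sum_{i,i'}\nabla^lp_{ii'}\,\cA_{ii'}u\Big|\le C\eps^\alpha\,\Gamma^k(\nabla u)^{1/2}+C\eps^{2\alpha-1}\|\nabla u\| .
\]
By Leibniz' rule, the commutator in \eqref{eq:comm} consists of such terms, with $u$ a component of $J_k^mf$. The same argument applies to $\cA^{k,n}$.

For the other claims, let $p_{ii'}(x)>0$. Apply Lemma \ref{lem:twopoint} to the pairs $(x,i)$ and $(i,i')$, and let $h=h_n\to0$. By \eqref{eq:two2}, all the carr\'es du champ that occur are comparable to $\Gamma$ at $x$, up to the error in \eqref{eq:gamma}. Inserting this into \eqref{eq:two1} bounds $|\cA_{ii'}f(x)-\cA f(x)|$ by the right side of \eqref{eq:cons}. Now average with the weights $p_{ii'}(x)$.
\end{proof}

In particular $\cA^kf\to\cA f$ uniformly, so $\cA f$ and $\Gamma(f)$ are continuous.

Suppose that $v$ is a $C^1$ curve in $C_b^\infty$ with $(\partial_t+\cA^k)v=-H$, and write $V^m=\eps J_k^m\nabla v$. By \eqref{eq:comm},
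\begin{equation}\label{eq:V}
|(\partial_t+\cA^k)V^m|\le|J_k^{m+1}H|+C\eps^{\alpha-1}\Gamma^k(V^m)^{1/2}+C\eps^{2\alpha-2}\|V_t^m\| .
\end{equation}
Young's inequality then gives
\begin{equation}\label{eq:bernstein}
\begin{split}
(\partial_t+\cA^k)|V^m|^2&=\Gamma^k(V^m)+2V^m\cdot(\partial_t+\cA^k)V^m\\
&\ge-C\eps^{2\alpha-2}\|V_t^m\|^2-2\|V_t^m\|\,|J_k^{m+1}H| .
\end{split}
\end{equation}

\begin{proposition}[Gr\"onwall--Jacobi at scale $\eps$]\label{prop:GJ}
There is a semigroup $P_t^k$ of probability kernels such that, for $\phi\in C_b^\infty$, the curve $P_t^k\phi$ is smooth in $C_b^\infty$, its derivative is $\cA^kP_t^k\phi=P_t^k\cA^k\phi$, and
\[
\|J_k^m\nabla P_t^k\phi\|\le\exp(C\eps^{2\alpha-2}t)\,\|J_k^m\nabla\phi\| .
\]
\end{proposition}
\begin{proof}
The operator $\cA^{k,n}$ generates a jump process with rate $1/h_n$, and it is bounded for each of the norms $\|J_k^m\cdot\|$. The analogue of \eqref{eq:bernstein} with $H=0$ and Gr\"onwall's inequality give the claimed bound for $u_t^n=e^{t\cA^{k,n}}\phi$, uniformly in $n$. For fixed $k$, the equation then bounds the time derivatives as well. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly, with all derivatives, to a solution $u$ of $\partial_tu=\cA^ku$ with $u_0=\phi$.

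The maximum principle, with barrier $(1+|x|^2)^{1/2}+Ct$, shows that bounded smooth solutions are unique and depend monotonically on $\phi$. By \eqref{eq:crude}, $\|\cA^k\chi(\cdot/n)\|\to0$ for $\chi\in C_c^\infty$, so no mass is lost at infinity. Hence $\phi\mapsto u_t(x)$ is integration against a probability measure. Uniqueness gives the semigroup property and $\partial_tu=P_t^k\cA^k\phi$.
\end{proof}

Let $I=[t_0,t_1]$ have length $\tau$. For $u\in C^1(I;C_b^\infty)$ and $j\ge0$ we thus have
\begin{equation}\label{eq:duhamel}
u_s=P^j_{t_1-s}u_{t_1}-\int_s^{t_1}P^j_{t-s}(\partial_t+\cA^j)u_t\,dt .
\end{equation}
For $H\ge0$ on $I\times\Rd$, put
\[
[H]_j=\sup_{s\in I}\Big\|\int_s^{t_1}P^j_{t-s}H_t\,dt\Big\| .
\]
This quantity does not increase if $I$ is replaced by a subinterval, and $[H^{1/2}]_j\le(\tau[H]_j)^{1/2}$.

\begin{definition}
Let $K=(K_m)_{m\ge0}$ be a sequence of constants, and let $0<\tau\le\eps^{\theta_*}$. A \emph{$K$-source of level $k$} on $I$ is a function $F\in C(I;C_b^\infty)$ with
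\[
\|J_k^mF\|\le K_m/\eps,\qquad[\,|J_k^mF|^2\,]_j\le K_m\qquad\text{for all }m\ge0,\ j\ge k .
\]
A function $v\in C^1(I;C_b^\infty)$ is \emph{$K$-admissible of level $k$} if, for such a source $F$ and all $m$,
\[
(\partial_t+\cA^k)v=-F/\sqrt\tau,\qquad\|v_{t_1}\|\le K_0/\eps,\qquad\|V^m_{t_1}\|\le K_m .
\]
It has \emph{data in $B_\rho$} if $F$ and $v_{t_1}$ vanish outside $B_\rho$.
\end{definition}

From now on constants may depend on $K$, but not on $j$, $k$, $I$ or $\rho$.

\begin{proposition}[Energy estimate]\label{prop:energy}
Let $v$ be $K$-admissible of level $k$. For all $m\ge0$ and $j\ge k$,
\begin{equation}\label{eq:energy}
\|V^m\|\le C,\qquad[\Gamma(V^m)]_j\le C .
\end{equation}
Moreover, the functions $F^j=\eps\,\eps_j^{-\alpha}(\cA^{j+1}-\cA^j)v$ satisfy
\begin{equation}\label{eq:Fj}
|J_j^mF^j|\le C\,\Gamma(V^m)^{1/2}+C\eps_j^{\alpha-1}\le C\eps^{-1}+C\eps_j^{\alpha-1}.
\end{equation}
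\end{proposition}
\begin{proof}
We have $\tau\eps^{2\alpha-2}\le\eps^{2\kappa}$, where $2\kappa=\theta_*-2+2\alpha>0$. So \eqref{eq:bernstein} gives
\[
(\partial_t+\cA^k)|V^m|^2\ge-C\tau^{-1}\|V_t^m\|^2-|J_k^{m+1}F|^2 .
\]
By \eqref{eq:duhamel}, $\|V_s^m\|^2\le C+C\tau^{-1}\int_s^{t_1}\|V_t^m\|^2dt$. Gr\"onwall's inequality proves the first bound, for every $m$.

Let $j\ge k$. Combine \eqref{eq:V} with \eqref{eq:gamma}, and use \eqref{eq:cons} at the levels $j$ and $k$. Since $\eps_j\le\eps$, we get
\[
|(\partial_t+\cA^j)V^m|\le\tau^{-1/2}|J_k^{m+1}F|+C\eps^{\alpha-1}\Gamma(V^{m+1})^{1/2}+C\eps^{2\alpha-2}.
\]
The reverse form of \eqref{eq:gamma} at level $j$ gives $\Gamma(V^m)\le C\,\Gamma^j(V^m)+C\eps^{2\alpha-2}$. Also,
\[
\Gamma^j(V^m)=(\partial_t+\cA^j)|V^m|^2-2V^m\cdot(\partial_t+\cA^j)V^m .
\]
Integrate this identity by means of \eqref{eq:duhamel}. For $e_m=[\Gamma(V^m)]_j$ we obtain
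\[
e_m\le C_m+C_m\eps^\kappa\sqrt{e_{m+1}} .
\]
By \eqref{eq:crude}, $e_m\le C_m\eps^{-a}$ holds for all $m$ with $a=2$. The recursion replaces $a$ by $\max(0,a/2-\kappa)$, with new constants. After finitely many steps $a=0$.

Finally, apply Lemma \ref{lem:comm} at the levels $j$ and $j+1$, first to commute $J_j^m$ with the two operators and then to compare each with $\cA$. This gives
\[
|J_j^m(\cA^{j+1}-\cA^j)v|\le C\eps_j^\alpha\,\Gamma(J_j^m\nabla v)^{1/2}+C\eps_j^{2\alpha-1}\|J_j^{m+1}\nabla v\| .
\]
Here $\Gamma(J_j^m\nabla v)\le\eps^{-2}\Gamma(V^m)$ and $\|J_j^{m+1}\nabla v\|\le C/\eps$. Together with \eqref{eq:crude}, this proves \eqref{eq:Fj}.
\end{proof}

\section{Signed solutions of the forward equation}\label{sec:forward}

Let $(\nu_t)_{t\in[0,1]}$ and $(\ell_t)_{t\in[0,1]}$ be weak-$*$ continuous families of signed measures, on $\Rd$ and on $B_{R-3}$ respectively, with bounded total variation. Suppose that
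\[
\pair{\nu_t}{\phi}=\pair{\nu_0}{\phi}+\int_0^t\big(\pair{\nu_s}{\cA\phi}+\pair{\ell_s}{\phi}\big)\,ds\qquad\text{for all }\phi\in C_c^\infty(B_{R-3}).
\]
Constants may now also depend on the bounds for the total variations. Let $I\subset[0,1]$, and let $\phi\in C^1(I;C_b^\infty)$ be supported in a fixed compact subset of $B_{R-3}$. The product rule gives
\begin{equation}\label{eq:forward}
\pair{\nu_{t_1}}{\phi_{t_1}}-\pair{\nu_{t_0}}{\phi_{t_0}}=\int_I\big(\pair{\nu_t}{(\partial_t+\cA)\phi_t}+\pair{\ell_t}{\phi_t}\big)\,dt .
\end{equation}

We first show that admissible functions may be cut off. Fix an integer $N\ge3/\theta_*$, and let $L=3N+6$. For finite $\rho>0$, let $\zeta\in C_c^\infty(B_{\rho+L})$ take values in $[0,1]$ and equal $1$ on $B_{\rho+L-1}$, with derivatives bounded independently of $\rho$.

\begin{lemma}\label{lem:cutoff}
If $v$ is $K$-admissible with data in $B_\rho$, then $\|\cA(\zeta v)-\zeta\cA v\|\le C$.
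\end{lemma}
\begin{proof}
The jumps of $\cA^k$ have length at most $2$. Apply $P_t^k$ to a bump function that equals $1$ on $B_\rho$ and is supported in $B_{\rho+1}$. By \eqref{eq:crude},
\[
P_t^k(x,B_\rho)\le C\int_0^tP_s^k(x,B_{\rho+3})\,ds\qquad\text{for }|x|\ge\rho+1 .
\]
By iteration, $P_t^k(x,B_\rho)\le Ct^N$ for $|x|\ge\rho+3N$. For such $x$, \eqref{eq:duhamel} gives $|v|\le C\eps^{-1}\tau^N\le C\eps^2$. Since $\|\nabla^2v\|\le C\eps^{-2}$, Taylor's formula with step $\eps^2$ shows that $|\nabla v|\le C$ outside $B_{\rho+3N+1}$. Now
\[
(\cA(\zeta v)-\zeta\cA v)(x)=v(x)\cA\zeta(x)+\lim_{h\to0}h^{-1}\E\big[(\zeta(x+Z_h^x)-\zeta(x))(v(x+Z_h^x)-v(x))\big].
\]
This vanishes for $|x|<\rho+3N+3$. For the other $x$ it is bounded by the estimates above.
\end{proof}

For $\theta\in[\theta_*,2]$, consider the following statement.
\begin{quote}
$S(\theta)$: There is $L_\theta\ge3$ such that for every $K$ there is $C$ with
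\[
\Big|\int_I\pair{\nu_t}{F_t}\,dt\Big|\le C\sqrt{|I|}
\]
whenever $k\ge0$, $I\subset[0,1]$, $|I|\le\eps_k^\theta$, and $F$ is a $K$-source of level $k$ on $I$ that vanishes outside $B_\rho$ for some finite $\rho\le R-L_\theta$.
\end{quote}
The statement $S(2)$ holds with $L_2=3$, because $\|F\|\le K_0/\eps_k$. We improve the exponent from $\theta$ to
\[
\theta'=\begin{cases}\max(1,\ \theta-\alpha+\frac12)&\text{if }\theta>1,\\[2pt]
\max(\theta_*,\ 1-\alpha+\frac\theta2)&\text{if }\theta\le1.\end{cases}
\]

\begin{lemma}\label{lem:step}
Assume $S(\theta)$. Let $v$ be $K$-admissible of level $k$ on $I\subset[0,1]$, with $\tau\le\eps^{\theta'}$ and with data in $B_\rho$ for a finite $\rho\le R-L_\theta-L$. Then
\[
\Big|\int_I\pair{\nu_t}{\cA(\zeta v_t)-\zeta\cA^kv_t}\,dt\Big|\le C .
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:cutoff}, it suffices to treat the uniformly convergent series
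\[
\zeta(\cA-\cA^k)v=\eps^{-1}\sum_{j\ge k}\eps_j^\alpha\,\zeta F^j .
\]
We have $\eps_j^{\theta+2\alpha-2}\le1$. So by \eqref{eq:energy} and \eqref{eq:Fj}, $\zeta F^j$ is a $K'$-source of level $j$ on every subinterval of length at most $\eps_j^\theta$. The sequence $K'$ does not depend on $j,k,I,\rho$ or $v$. Split $I$ into $n=\lceil\tau\eps_j^{-\theta}\rceil$ equal parts and apply $S(\theta)$ on each. Then
\[
\Big|\int_I\pair{\nu_t}{\zeta F_t^j}\,dt\Big|\le C\sqrt{n\tau}\le C\sqrt\tau+C\tau\eps_j^{-\theta/2}.
\]
By \eqref{eq:Fj}, the same integral is also at most $C\tau(\eps^{-1}+\eps_j^{\alpha-1})$. We use the better bound for each $j$ and sum:
\[
\Big|\int_I\pair{\nu_t}{\zeta(\cA-\cA^k)v_t}\,dt\Big|\le C\eps^{\alpha-1}\sqrt\tau+C\tau\eps^{2\alpha-2}+\frac{C\tau}{\eps}\sum_{j\ge k}\eps_j^\alpha\min(\eps_j^{-\theta/2},\eps^{-1}).
\]
The first two terms are bounded because $\theta'>2-2\alpha$.

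If $\theta\le1$, then $\alpha>\theta/2$, and the last term is at most $C\tau\eps^{\alpha-1-\theta/2}\le C$. If $\theta>1$, we bound the minimum by the weighted geometric mean $\eps_j^{-1/2}\eps^{-1+1/\theta}$. The series converges since $\alpha>1/2$. Because $2-1/\theta\le\theta$, the last term is then at most
\[
C\tau\,\eps^{\alpha-1/2-(2-1/\theta)}\le C\tau\,\eps^{\alpha-1/2-\theta}\le C .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:bootstrap}
The statement $S(\theta_*)$ holds, and $L_{\theta_*}$ depends only on $\alpha$ and $\theta_*$.
\end{proposition}
\begin{proof}
Assume $S(\theta)$, and put $L_{\theta'}=L_\theta+L$. Given a source $F$ as in $S(\theta')$, let
\[
v_s=\tau^{-1/2}\int_s^{t_1}P^k_{t-s}F_t\,dt .
\]
Then $v$ is admissible, and $\|v\|\le\tau^{-1/2}[\,|F|\,]_k\le C$. Since $\zeta F=F$,
\[
(\partial_t+\cA)(\zeta v)=-F/\sqrt\tau+\big(\cA(\zeta v)-\zeta\cA^kv\big).
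\]
Insert $\phi=\zeta v$ into \eqref{eq:forward} and apply Lemma \ref{lem:step}. This proves $S(\theta')$.

Starting from $\theta=2$, the iteration reaches $1$ in finitely many steps. The map $\theta\mapsto1-\alpha+\theta/2$ contracts towards $2-2\alpha<\theta_*$, so finitely many further steps lead to $\theta_*$.
\end{proof}

\begin{theorem}\label{thm:short}
Let $\nu_0=0$ and $L_*=L_{\theta_*}+L+1$. There are $c,C>0$ such that
\[
\Big|\pair{\nu_\tau}{w}-\int_0^\tau\pair{\ell_t}{w}\,dt\Big|\le C\|w\|_\beta\,\tau^{1+c}\qquad(0<\tau\le1)
\]
for every $w\in C_b^\beta$ with compact support in $B_{R-L_*}$. If $R=\infty$, this holds for every $w\in C_b^\beta\cap C_0$.
\end{theorem}
\begin{proof}
Let $\|w\|_\beta\le1$, and choose $k$ with $\eps_{k+1}^{\theta_*}<\tau\le\eps_k^{\theta_*}$. The mollification $w^\eps$ of $w$ at scale $\eps$ satisfies $\|w^\eps-w\|\le\eps^\beta$ and $\eps^l\|\nabla^lw^\eps\|\le C_l\eps^\beta$ for $l\ge1$. Hence $v_t=\eps^{-\beta}P^k_{\tau-t}w^\eps$ is admissible on $[0,\tau]$, with $F=0$.

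We have $\theta'=\theta_*$ when $\theta=\theta_*$, so Lemma \ref{lem:step} applies to $v$. With $\phi_t=\eps^\beta\zeta v_t$, equation \eqref{eq:forward} gives
\[
\Big|\pair{\nu_\tau}{w}-\int_0^\tau\pair{\ell_t}{\phi_t}\,dt\Big|\le C\eps^\beta\le C\tau^{\beta/\theta_*}.
\]
Comparing $w$ with $w^{\sqrt\tau}$ and using \eqref{eq:crude}, we find $\|P_s^kw-w\|\le C\tau^{\beta/2}$ for $s\le\tau$. Therefore $\|\phi_t-w\|\le C\tau^{\beta/2}$, and the claim follows with $c=\min(\beta/\theta_*-1,\beta/2)$.

If $R=\infty$, the constant does not depend on the support of $w$. Any $w\in C_b^\beta\cap C_0$ is a uniform limit of compactly supported functions whose H\"older norms are at most $C\|w\|_\beta$.
\end{proof}

\section{Cores}\label{sec:cores}

We return to a Markov solution $P_t$ for $\cL$. Unless stated otherwise, $\alpha,\beta\in(0,1]$ satisfy \eqref{eq:threshold}. Theorem \ref{thm:short} allows us to test the adjoint equation with H\"older functions.

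\begin{lemma}\label{lem:test}
Let $\mu$ be a finite signed measure, and let $\pi$ be a difference of locally finite measures, with $\pair{\mu}{\cL\phi}=\pair{\pi}{\phi}$ for all $\phi\in C_c^\infty$. Then
\[
\lim_{t\to0}t^{-1}\pair{\mu}{P_tw-w}=\pair{\pi}{w}
\]
in each of the following cases:
\begin{enumerate}
\item Assumption \ref{ass:noise} holds locally, and $w\in C_b^\beta$ has compact support.
\item Assumption \ref{ass:noise} holds uniformly, the coefficients are bounded, $\pi$ is finite, and $w\in C_b^\beta\cap C_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, choose a finite $R$ such that $w$ is supported in $B_{R-L_*}$. In the second, take $R=\infty$. The operator $\cL-\cA$ maps $C_c^\infty(B_{R-3})$ into $C_0$, and it is bounded for the supremum norm. On $\overline{B_R}$ this bound is Lemma \ref{lem:basic}. Outside $\overline{B_R}$ we have $\cA\phi=0$ and $|\cL\phi|\le\|\phi\|\,\cL\chi$, where $0\le\chi\in C_c^\infty(B_R)$ equals $1$ on $B_{R-3}$.

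Put $\nu_t=\mu P_t-\mu$, and define $\ell_t$ by $\pair{\ell_t}{\phi}=\pair{\pi}{\phi}+\pair{\nu_t}{(\cL-\cA)\phi}$. By \eqref{eq:dynkin}, these families satisfy the hypotheses of Section \ref{sec:forward}. Moreover $\nu_0=0$, and $\ell_0=\pi$ on $B_{R-3}$. Now apply Theorem \ref{thm:short}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $P_t$ be a conservative Feller semigroup with $C_c^\infty\subset\dom(\cL)$ and bounded coefficients. Let $\alpha,\beta\in(0,1]$ with $2\alpha+\beta>2$, and let Assumption \ref{ass:noise} hold uniformly. Then every $u\in\dom(\cL)\cap C_b^\beta$ is a limit of test functions in the graph norm. In particular, $C_c^\infty$ is a core under either of the following conditions:
\begin{enumerate}
\item $P_tC_c^\infty\subset C_b^\beta$ for all $t\ge0$;
\item $(q-\cL)^{-1}C_c^\infty\subset C_b^\beta$ for some $q>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
A continuous linear functional on $C_0\times C_0$ has the form $(f_1,f_2)\mapsto\pair{\mu}{f_2}-\pair{\pi}{f_1}$, with finite signed measures $\mu$ and $\pi$. Suppose that it vanishes on all pairs $(\phi,\cL\phi)$ with $\phi\in C_c^\infty$. By Lemma \ref{lem:test} it vanishes on $(u,\cL u)$. The Hahn--Banach theorem gives the first claim.

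A subspace of $\dom(\cL)$ that is dense in $C_0$ and invariant under the semigroup is a core \cite[Proposition 1.3.3]{EK}. So the functions $P_t\phi$ span a core. The space $(q-\cL)^{-1}C_c^\infty$ is a core as well, since $C_c^\infty$ is dense in $C_0$. Under either condition, the graph closure of $C_c^\infty$ therefore contains a core.
\end{proof}

The condition on the exponents cannot be weakened. The following example combines Girsanov's coefficient $|x|^\alpha$ \cite{Gir} with purely tangential noise, as studied for instance in \cite{CR}.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\alpha,\beta\in(0,1]$ with $2\alpha+\beta\le2$. There is a conservative Feller semigroup on $\mathbb R^2$, with $C_c^\infty\subset\dom(\cL)$ and bounded coefficients, such that Assumption \ref{ass:noise} holds uniformly and $\sup_{t\ge0}\|P_t\phi\|_\beta<\infty$ for all $\phi\in C_c^\infty$, but $C_c^\infty$ is not a core.
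\end{proposition}
\begin{proof}
Increasing $\alpha$ strengthens Assumption \ref{ass:noise}, so we may take $\alpha=1-\beta/2\in[1/2,1)$. Let
\[
\sigma(x)=\min(|x|^\alpha,1)\,x^\perp/|x|,\qquad\sigma(0)=0 .
\]
This field is bounded and $\alpha$-H\"older. Consider $dX=\sigma(X)\,dW$ with a scalar Brownian motion, started at $re^{i\vartheta}\neq0$. By It\^o's formula the radius $r_t$ is deterministic. It solves $s(r_t)=s(r)+t$, where $s(0)=0$ and $s'(r)=2r/\min(r^{2\alpha},1)\ge2$. The increment of the angle is a centred Gaussian with variance $2\log(r_t/r)$. In terms of the angular Fourier coefficients $\phi_n$,
\[
P_t\phi(re^{i\vartheta})=\sum_{n\in\mathbb Z}\phi_n(r_t)\,(r/r_t)^{n^2}e^{in\vartheta}.
\]
Let $P_t(0,\cdot)$ be uniform on the circle of radius $s^{-1}(t)$. This defines a semigroup, and $P_t\phi$ is continuous with compact support for $\phi\in C_c^\infty$. So $P_tC_0\subset C_0$. It\^o's formula gives \eqref{eq:dynkin} away from the origin, with $\cL\phi=\frac12\sigma^{\top}\nabla^2\phi\,\sigma$, and continuity extends it to the origin.

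The coefficients are bounded. Example \ref{ex:sde} gives Assumption \ref{ass:noise}. Its argument also covers the starting point $0$, because $X_h^0$ is centred and $|X_h^0|=O(h)$.

For $\phi\in C_c^\infty$ we have $|\phi_n'(r)|\le C(1+|n|)^{-4}$ for all $n$, and $|\phi_n(r)|\le Crn^{-4}$ for $n\ne0$. Also
\[
0\le\partial_rr_t=s'(r)/s'(r_t)\le\max(r^{1-2\alpha},1),
\]
and $(r/r_t)^{n^2}\le r/r_t$ for $n\neq0$. Differentiating the series, we get $|\nabla P_t\phi(x)|\le C(1+|x|^{\beta-1})$ for $x\ne0$, uniformly in $t$. Integration along segments bounds $\|P_t\phi\|_\beta$.

Finally, $\cL\phi(0)=0$ for every test function. If $C_c^\infty$ were a core, this would hold on $\dom(\cL)$. Then $P_t\phi(0)=\phi(0)$ for all $t$ and $\phi$, which is false.
\end{proof}

We turn to unbounded coefficients. Here we need a quantitative form of the regularity of $P_t$, but only locally and for short times.

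\begin{assumption}[Local Gr\"onwall--Jacobi bound]\label{ass:GJ}
There is a norm $|\cdot|_*$ on $\Rd$ such that the metric $\mathsf d(x,y)=|x-y|_*^\beta$ has the following property. For every open ball $B$ there is $\Lambda\ge0$ such that every $w\in C_c(B)$ that is $1$-Lipschitz for $\mathsf d$ satisfies
\[
|P_tw(x)-P_tw(y)|\le(1+\Lambda t)\,\mathsf d(x,y)+o(t)\qquad\text{as }t\to0,\text{ uniformly in }x,y\in B .
\]
\end{assumption}

We also allow additional jumps that need not satisfy any H\"older condition.

\begin{assumption}[Additional jumps and growth]\label{ass:growth}
The operator $\cJ f=\lambda\,(Qf-f)$ maps $C_c^\infty$ into $C_0$, where $\lambda\ge0$ is measurable and locally bounded and $Q$ is a probability kernel. There are $\chi_n\in C_c^\infty$, with $0\le\chi_n\le1$ and $\chi_n=1$ on $B_n$, such that $\cL\chi_n\le C$ and $\cJ\chi_n\le C$ for a constant independent of $n$.
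\end{assumption}

The next lemma is a form of Kato's inequality \cite{Kato}.

\begin{lemma}\label{lem:kato}
Let Assumption \ref{ass:noise} hold locally, and let Assumption \ref{ass:GJ} hold. Let $\mu=\mu^+-\mu^-$ and $\pi$ be as in Lemma \ref{lem:test}, and let $0\le\chi\in C_c^\infty$. There are continuous functions $0\le w_a\le\chi$ such that, as $a\to\infty$,
\[
\pair{\mu^+}{\chi-w_a}+\pair{\mu^-}{w_a}\to0,\qquad\limsup\,\pair{\pi}{w_a}\le\pair{\mu^+}{(\cL\chi)^+}.
\]
\end{lemma}
\begin{proof}
Let $\Phi(a)$ be the maximum of $\pair{\mu}{w}$ over all $w$ with $0\le w\le\chi$ that are $a$-Lipschitz for $\mathsf d$. A maximizer $w_a$ exists by the Arzel\`a--Ascoli theorem. The function $\Phi$ is concave and increases to $\pair{\mu^+}{\chi}$. This is the first claim.

Fix a ball $B$ containing the support of $\chi$. Let $a$ be so large that $\chi$ is $a$-Lipschitz for $\mathsf d$, and write $w=w_a$. Put
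\[
u_t(x)=\inf_{y\in B}\big(P_tw(y)+(1+\Lambda t)\,a\,\mathsf d(x,y)\big).
\]
By Assumption \ref{ass:GJ}, $u_t=P_tw+o(t)$ uniformly on $B$. Thus $\min(u_t,\chi)$ is uniformly within $o(t)$ of $\min(P_tw,\chi)$, and it is a competitor for $\Phi((1+\Lambda t)a)$. Furthermore,
\[
0\le P_tw-\min(P_tw,\chi)\le(P_t\chi-\chi)^+ .
\]
Hence
\[
\pair{\mu}{P_tw-w}\le\Phi((1+\Lambda t)a)-\Phi(a)+\pair{\mu^+}{(P_t\chi-\chi)^+}+o(t).
\]
Divide by $t$ and let $t\to0$. By Lemma \ref{lem:test} and concavity,
\[
\pair{\pi}{w_a}\le2\Lambda\big(\Phi(a)-\Phi(a/2)\big)+\pair{\mu^+}{(\cL\chi)^+}.
\]
The first term on the right tends to zero as $a\to\infty$.
\end{proof}

\begin{theorem}\label{thm:local}
Let $P_t$ be a Markov solution for $\cL$, and let $\alpha,\beta\in(0,1]$ with $2\alpha+\beta>2$. Suppose that Assumption \ref{ass:noise} holds locally and that Assumptions \ref{ass:GJ} and \ref{ass:growth} hold. Then the closure of $(\cL+\cJ,C_c^\infty)$ generates a strongly continuous semigroup of positive contractions on $C_0$, and every Markov solution for $\cL+\cJ$ coincides with it. In particular, $P_t$ itself is Feller and $C_c^\infty$ is a core of its generator.
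\end{theorem}
\begin{proof}
Let $q>0$, and let the finite signed measure $\mu$ annihilate $(q-\cL-\cJ)C_c^\infty$. Then $\pair{\mu}{\cL\phi}=\pair{\pi}{\phi}$, where
\[
\pair{\pi}{\phi}=\pair{\mu}{(q+\lambda)\phi}-\pair{\mu}{\lambda Q\phi}.
\]
This is a difference of locally finite measures, since $\lambda Q\chi=\cJ\chi+\lambda\chi$ is bounded for $\chi\in C_c^\infty$. Apply Lemma \ref{lem:kato} with $\chi=\chi_n$. We have $\pair{\mu}{\lambda Qw_a}\le\pair{\mu^+}{\lambda Q\chi_n}$ and $\pair{\mu}{(q+\lambda)w_a}\to\pair{\mu^+}{(q+\lambda)\chi_n}$. Therefore
\[
q\pair{\mu^+}{\chi_n}\le\pair{\mu^+}{(\cL\chi_n)^++\cJ\chi_n}\le2C\,\mu^+(\Rd\setminus B_n).
\]
The last step uses that $\cL\chi_n$ and $\cJ\chi_n$ are nonpositive on $B_n$. Letting $n\to\infty$ gives $\mu^+=0$. The same argument for $-\mu$ gives $\mu=0$.

So $\cL+\cJ$ is densely defined and satisfies the positive maximum principle, and $q-\cL-\cJ$ has dense range. By the Hille--Yosida theorem \cite[Theorem 4.2.2]{EK}, its closure generates a semigroup as claimed. Any Markov solution $P'_t$ for $\cL+\cJ$ satisfies
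\[
\int_0^\infty e^{-qt}P'_t(q-\cL-\cJ)\phi\,dt=\phi .
\]
Thus both semigroups have the same resolvents on $C_0$, and they coincide. The last claim is the case $\cJ=0$.
\end{proof}

\section{Processes fulfilling the assumptions}\label{sec:examples}

\subsection{Yamada--Watanabe systems}

Let $W^1,\dots,W^d$ be independent Brownian motions, and consider
\begin{equation}\label{eq:YW}
dX_t^l=g_l(X_t)\,dt+\sigma_l(X_t^l)\,dW_t^l,\qquad l=1,\dots,d .
\end{equation}
The coefficients $\sigma_l$ may vanish on arbitrary closed sets.

\begin{corollary}
Let $g$ be Lipschitz, and let $|\sigma_l(s)-\sigma_l(s')|\le C(|s-s'|^\alpha+|s-s'|)$ for some $\alpha\in(1/2,1]$. Then the solution of \eqref{eq:YW} is Feller and $C_c^\infty$ is a core of its generator.
\end{corollary}
\begin{proof}
By \cite{YW}, the equation has a unique strong solution. The approximation of the absolute value in that paper gives, for two solutions driven by the same noise,
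\[
\E|X_t^l-Y_t^l|\le|X_0^l-Y_0^l|+\int_0^t\E|g_l(X_s)-g_l(Y_s)|\,ds .
\]
Sum over $l$ and apply Gr\"onwall's inequality. This gives Assumption \ref{ass:GJ} with $\beta=1$ and the $\ell^1$-norm. Assumption \ref{ass:noise} holds locally by Example \ref{ex:sde}. By linear growth, dilations of a fixed bump function satisfy Assumption \ref{ass:growth} with $\cJ=0$. So Theorem \ref{thm:local} applies.
\end{proof}

\subsection{Semigroups with a gradient bound}

The estimate used in \cite{H} has the form $|\nabla P_tf|\le e^{\Lambda t}P_t|\nabla f|$. Weaker bounds, with $(P_t|\nabla f|^{p'})^{1/p'}$ on the right, are dual to estimates in the Wasserstein distance $W_p$, where $1/p+1/p'=1$ \cite{Kuw}. Such an estimate makes a separate hypothesis on the noise unnecessary.

\begin{corollary}\label{cor:Wp}
Let $P_t$ be a Markov solution whose drift is locally $\delta$-H\"older for some $\delta\in(0,1]$, and let Assumption \ref{ass:growth} hold with $\cJ=0$. Suppose that for some $p\in(1,\infty)$ and $\Lambda\ge0$,
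\[
W_p(P_t(x,\cdot),P_t(y,\cdot))\le e^{\Lambda t}|x-y|\qquad\text{for all }t,x,y .
\]
Then $P_t$ is Feller and $C_c^\infty$ is a core of its generator.
\end{corollary}
\begin{proof}
Assumption \ref{ass:GJ} holds with $\beta=1$. We check Assumption \ref{ass:noise} on a ball, with $2\alpha=1+\delta$. By Lemma \ref{lem:basic} it suffices to consider $r=|x-y|\le1/2$. Let $(X,Y)$ be an optimal coupling at time $h$, and put
\[
\Delta=T(X-x)-T(Y-x)-(x-y).
\]
Then $|x-y+\Delta|\le|X-Y|$. The vector $\Delta$ differs from $Z_h^x-Z_h^y$ by at most $2r$, and only on the event $\{|Y-y|>1/2\}$, which has probability $O(h)$. In particular, $\limsup h^{-1}|\E\Delta|\le Cr^\delta$.

There is $c>0$, depending only on $p$, such that
\[
|z+\Delta|^p\ge r^p+pr^{p-2}z\cdot\Delta+c\,r^{p-2}c_r(\Delta)\qquad\text{for }|z|=r .
\]
For $|\Delta|\le r/2$ this is Taylor's formula, and convexity along rays extends it to all $\Delta$. Take $z=x-y$ and expectations. Since $\E|X-Y|^p\le e^{p\Lambda h}r^p$, we get
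\[
\limsup_{h\to0}h^{-1}\E\,c_r(\Delta)\le C(r^2+r^{1+\delta}).
\]
The same bound holds for $Z_h^x-Z_h^y$, because $c_r(z+z')\le4c_r(z)+4c_r(z')$. Now apply Theorem \ref{thm:local}.
\end{proof}

The corollary fails for $p=1$. Girsanov's equation $dX=\min(|X|^{1/4},1)\,dW$ has a Markov solution that is absorbed at the origin and another that is not \cite{Gir}. Both are continuous strong Markov martingales. Letting two copies coalesce when they meet gives the $W_1$ bound with $\Lambda=0$ for each of them. The conclusion cannot hold for both.

\subsection{Piecewise-deterministic Markov processes}

Consider a PDMP with vector field $g$, intensity $\lambda$ and random jump maps $R^\xi$, as in \cite{H}. The gradient bound there is derived with the jump times held fixed, which is justified when $\lambda$ is constant. In Theorem \ref{thm:local} only the deterministic flow has to satisfy such a bound, and the jump maps need not be contractions.

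\begin{corollary}
Let $g$ be Lipschitz, and let $\lambda$ and all $R^\xi$ be continuous. Suppose either that $|R^\xi(z)|=|z|$ for all $z,\xi$, or that $\lambda$ is bounded and $|R^\xi(z)|\to\infty$ as $|z|\to\infty$ for each $\xi$. Then the PDMP is Feller and $C_c^\infty$ is a core of its generator.
\end{corollary}
\begin{proof}
Let $\cL=g\cdot\nabla$ and $Qf(z)=\E f(R^\xi(z))$. The flow of $g$ satisfies Assumptions \ref{ass:noise} and \ref{ass:GJ} with $\alpha=\beta=1$. By dominated convergence, $\cJ$ maps $C_c^\infty$ into $C_0$. For dilations $\chi_n$ of a radial bump function, $\cL\chi_n$ is bounded uniformly in $n$, and $\cJ\chi_n$ is zero or at most $\|\lambda\|$. The intensity is bounded along each path on bounded time intervals, so the process does not explode. By the formula for the extended generator \cite[Theorem 26.14]{Davis}, it is a Markov solution for $\cL+\cJ$. Apply Theorem \ref{thm:local}.
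\end{proof}

\section{Applications}\label{sec:applications}

Let $P_t$ be a conservative Feller semigroup for which Theorem \ref{thm:main} or Theorem \ref{thm:local} shows that $C_c^\infty$ is a core. We write $\cL$ for its full generator.

\subsection{Forward equations and invariant measures}

\begin{corollary}
Let $(\nu_t)_{t\ge0}$ be a measurable family of signed measures whose total variation is locally bounded in $t$. Suppose that $\pair{\nu_t}{\phi}=\pair{\nu_0}{\phi}+\int_0^t\pair{\nu_s}{\cL\phi}\,ds$ for all $\phi\in C_c^\infty$. Then $\nu_t=\nu_0P_t$. In particular, every finite signed measure that annihilates $\cL C_c^\infty$ is invariant.
\end{corollary}
\begin{proof}
The family is weak-$*$ continuous, and by the core property the equation extends to all of $\dom(\cL)$. Hence $s\mapsto\pair{\nu_s}{P_{t-s}\phi}$ has derivative zero.
\end{proof}

\subsection{Martingale problems}

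\begin{corollary}
Let $Y$ be a progressively measurable process in $\Rd$ such that $\phi(Y_t)-\int_0^t\cL\phi(Y_s)\,ds$ is a martingale for every $\phi\in C_c^\infty$. Then $Y$ is a Markov process with semigroup $P_t$.
\end{corollary}
\begin{proof}
As in \cite{H}, the martingale property passes to limits in the graph norm, and hence to $\dom(\cL)$. A solution of the martingale problem for the full generator of a Feller semigroup is Markov with that semigroup \cite[Theorem 4.4.1]{EK}.
\end{proof}

In the setting of Theorem \ref{thm:main}, the existence of one Feller solution with H\"older exponent above $2-2\alpha$ therefore excludes all other solutions of the martingale problem. In Proposition \ref{prop:sharp}, where the exponent equals $2-2\alpha$, the process that stays at the origin is a second solution.

\end{document}
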